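# A Counting Proof of Consistency for Semiparametric Monte Carlo Cross-Validation

Claude

*Autonomous unpublished manuscript*

Outline:

1. Motivation
2. Model Estimation and Selection
3. Example of Implementation
4. Discussion

The proofs are in the Appendix.

## 1. Motivation

**Example 1.1 (Linear Regression).** Fit each candidate model on $T_c$ of the $T$ observations, test it on the rest, and average over $n$ random splits. A superfluous regressor then costs an amount of order $1/T_c$. Shao (1993) showed, under conditions on the design, that this cost is detected when $T_c\to\infty$, $T_c/T\to0$ and $T^2/(T_c^2n)\to0$.

**Example 1.2 (Nonparametric Regression).** A well-tuned kernel smoother in $d$ variables has risk of order $T_c^{-4/(4+d)}$, so a superfluous regressor changes the rate.

- For cross-validated choice of regressors, see Vieu (1994) and Yao and Tong (1994).
- For choice of bandwidth, see Härdle and Marron (1985) and Härdle and Vieu (1992).
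- Yang (2007) compares finitely many general procedures on independent data.

**Example 1.3 (Semiparametric Regression).** Both problems occur in the time series model

$$Y_t=U_t^\tau\beta+\phi(V_t)+e_t,\qquad U_t\in\mathbb R^p,\quad V_t\in\mathbb R^q. \tag{1.1}$$

Gao and Tong (2002, 2004) developed a cross-validation method that selects both sets of regressors; see also Gao (2007, Chapter 4). Theorem 2.1 of Gao's notes [G] treats independent $U_t$ and $V_t$. It asserts that both selected subsets and the selected bandwidth are consistent.

The proof in [G] rests on an expansion, stated there without proof, that contains both costs at once. This route is demanding, because the parametric cost is much smaller than the nonparametric one. The remainder is stated as $o_p(1)$, but the comparison of models uses $o_p(1/T_c)$.

Question:

- Can the theorem be proved without expanding the criterion to that accuracy?

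It can, under the mixing, moment, smoothness and design conditions (C1)–(C6) below, which spell out the regularity that [G] leaves unspecified. The proof has three parts.

- One count on a graph bounds all the kernel sums that occur.
- One coarse expansion, valid for correct and incorrect models alike, settles everything except superfluous linear regressors.
- Those are removed by comparing two least squares fits that share the same smoother, whose error cancels.

## 2. Model Estimation and Selection

Notation:

- $A\subseteq\{1,\dots,p\}$ and $D\subseteq\{1,\dots,q\}$ range over all nonempty subsets. As subscripts they select coordinates.
- $S\subset\{1,\dots,T\}$ is a validation set of size $T_v$. Its complement $S^c$ has size $T_c$. A bar denotes the ordinary average over $S^c$.
- For a fixed weight $w_t=w(V_t)$, put $\langle x\rangle_I=|I|^{-1}\sum_{t\in I}w_tx_t$ and $\|x\|_I^2=\langle x^2\rangle_I$.

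The criterion of [G] is the case $w\equiv1$. Other weights allow unbounded $V_t$ and need no extra argument.

Let $K_h(u)=h^{-|D|}K_D(u/h)$ and $x_t=U_{tA}-\bar U_A$. With $0/0=0$, define

$$\hat g_t=\frac{\sum_{s\in S^c}K_h(V_{tD}-V_{sD})Y_s}{\sum_{s\in S^c}K_h(V_{tD}-V_{sD})},\qquad \hat\beta=\langle xx^\tau\rangle_{S^c}^+\,\langle x(Y-\hat g)\rangle_{S^c}. \tag{2.1}$$

In [G] the denominator is printed as a sum over all $T$ observations. I read this as a misprint, since the smoothing weights would then have average total $T_c/T\to0$.

Draw a collection $\mathcal R$ of $n$ validation sets uniformly, with or without replacement, independently of the data. Put

$$\mathrm{CV}(A,D;h)=\|Y-\hat g-x^\tau\hat\beta\|_S^2,\qquad \mathrm{MCCV}(A,D;h)=\frac1n\sum_{S\in\mathcal R}\mathrm{CV}(A,D;h). \tag{2.2}$$

Let $(\hat A,\hat D,\hat h)$ minimize MCCV over all $A$, all $D$ and

$$h\in H^c_{TD}=\Big[a_DT_c^{-\frac1{4+|D|}-c_D},\ b_DT_c^{-\frac1{4+|D|}+c_D}\Big],$$

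where $0<a_D<b_D$ and $0<c_D<1/\{2(4+|D|)\}$. If the infimum is not attained, take any point whose value is within $o(1/T_c)$ of it.

Assumptions:

- **(C1) Process.** $Z_t=(U_t,V_t,e_t)$ is strictly stationary and has moments of all orders. Its $\alpha$-mixing coefficients decay faster than every power. For each $t$, $U_t$ is independent of $V_t$, $E[e_t|U_t,V_t]=0$ and $E[e_t^2|U_t,V_t]>0$. The matrix $\Sigma=\mathrm{Cov}(U_t)$ is nonsingular.

- **(C2) Smoothness.** $V_t$ takes values in a product $\mathcal V$ of closed intervals, bounded or not. On $\mathcal V$, $\phi$ and its first two derivatives are bounded and continuous. The weight $w\ge0$ is bounded, vanishes outside a compact set $\mathcal X\subseteq\mathcal V$, and has $Ew_t=1$. Each $V_{tD}$ has a bounded density $f_D$ that is positive and $C^1$ on a neighbourhood of $\mathcal X_D$ in $\mathcal V_D$. The differences $V_{tD}-V_{sD}$, $s\ne t$, have uniformly bounded densities.

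- **(C3) Kernel.** $K_D$ is a Lipschitz probability density, even in each coordinate, with $\mu_j=\int u_j^2K_D<\infty$. Also $T_ch^{|D|}\to\infty$ uniformly on $H^c_{TD}$, which is automatic for $|D|\le8$.

- **(C4) True model.** $A_*=\{i:\beta_i\ne0\}$ is nonempty. The function $\phi$ is nonconstant and depends only on the coordinates in $D_*$. If $D\not\supseteq D_*$, then $\inf_uE[w_t\{\phi(V_t)-u(V_{tD})\}^2]>0$, the infimum being over measurable $u$.

- **(C5) Bias of order $h^2$.** The normal derivative of $\phi$ vanishes on every face of $\mathcal V$ that meets $\mathcal X$. For $D\supseteq D_*$,
$$c_2(D)=E[w_tB_D(V_{tD})^2]>0,\qquad B_D=\sum_{j\in D}\mu_j\Big(\tfrac12\partial_j^2\phi+\partial_j\phi\,\frac{\partial_jf_D}{f_D}\Big).$$

- **(C6) Nondegenerate splits.** Let $\mathcal E_S$ be the event that the least eigenvalue of $\langle(U-\bar U)(U-\bar U)^\tau\rangle_{S^c}$ is at least $\lambda_0$. For some $\lambda_0>0$, $P(\bigcap_{S\in\mathcal R}\mathcal E_S)\to1$.

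Write $\sigma_D^2(v)=\mathrm{Var}(Y_t|V_{tD}=v)$ and $c_1(D)=E[w_t\sigma_D^2(V_{tD})/f_D(V_{tD})]\int K_D^2$.

**THEOREM 2.1.** *Assume (C1)–(C6), and let $T_c\to\infty$, $T_c/T\to0$ and $n\to\infty$. Then*

(i) $P(\hat A=A_*,\ \hat D=D_*)\to1$;

(ii) $\hat h/h_*\to_p1$, *where*
$$h_*=c_*T_c^{-\frac1{4+|D_*|}},\qquad c_*=\Big\{\frac{|D_*|\,c_1(D_*)}{4c_2(D_*)}\Big\}^{\frac1{4+|D_*|}}.$$

**Remark 2.1.** The assumptions compare with those of [G] as follows.

- The condition $T^2/(T_c^2n)\to0$ of [G] implies $n\to\infty$. The limits $T_c\to\infty$ and $T_ch^{|D|}\to\infty$ are implicit in its variance expansion.
- For $w\equiv1$, (C2) makes $\mathcal V$ a compact box with positive density, and $(A_*,D_*)$ is the minimal correct pair of [G]. Some restriction on the support is unavoidable here, since $c_1(D)=\infty$ if the support has infinite volume.
- The boundary condition in (C5) is void when $\mathcal X$ lies in the interior of $\mathcal V$. For $w\equiv1$, Remark A.1 proves that (i) holds without (C5), and that (ii) holds *if and only if* the boundary condition does.
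- (C6) plays the role of Shao's (1993) condition on the design matrices of the splits. It is automatic if $n$ is bounded by a power of $T_c$. Indeed, with $\lambda_0=\lambda_{\min}(\Sigma)/2$, inequality (A.2) below makes $P(\mathcal E_S^c)$ smaller than every power of $1/T_c$.

## 3. Example of Implementation

**EXAMPLE 3.1.** Take three mutually independent stationary processes:

- a Gaussian AR(1) process $W_t$ with unit variance;
- a Markov chain $X_t$ on $[0,1]$ with transition density $1+\frac12\cos(\pi x)\cos(\pi x')$;
- i.i.d. standard normal errors $e_t$.

Let $Y_t=W_{t-1}+\cos(\pi X_{t-1})+e_t$, with candidates $U_t=(W_{t-1},W_{t-2},W_{t-3})^\tau$ and $V_t=(X_t,X_{t-1},X_{t-2})^\tau$. Use $w\equiv1$, the Gaussian product kernel, $T_c=[T^{3/4}]$ and $n=T$, as in the simulations of [G].

**Remark 3.1.** The assumptions can be checked directly.

- The three processes are geometrically mixing, and each $f_D$ is smooth and positive on its cube.
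- The conditional density of $X_t$ given its past is at most $3/2$. Successive conditioning bounds the density of $V_{tD}-V_{sD}$ by $(3/2)^{|D|}$, even when the two vectors overlap.
- The derivative of $\cos(\pi x)$ vanishes at $0$ and $1$, and $n\le T_c^2$ for large $T$.

Here $c_1(D_*)=\pi^{-1/2}$ and $c_2(D_*)=\pi^4/8$. The other $c_2(D)$ are positive by Remark A.1. So $\{W_{t-1},X_{t-1}\}$ is selected with probability tending to one, and $T_c^{1/5}\hat h\to_p(2\pi^{-9/2})^{1/5}\approx0.41$.

## 4. Discussion

- **What is saved.** Only two classical mixing inequalities are quoted. The proof needs no uniform convergence theorem for kernel estimators, no exponential inequality, no U-statistic theory and no earlier theorem on cross-validation. The smoother's error is needed only to first order. My comparison is with the route in [G]; I have not compared line by line with the technical appendices of Gao and Tong.

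- **What is gained.** The number of splits may diverge arbitrarily slowly. The errors may be heteroscedastic and serially correlated. Independence of $U_t$ and $V_t$ is used only at equal times, and the nonlinearity condition on $\phi$ in [G] is not used.

- **What is borrowed.** The parametric penalty comes from Shao (1993), and the comparison of rates across dimensions is as in [G]. High moments on a bandwidth grid go back at least to Härdle and Marron (1985). Cutting index tuples at large gaps is standard for dependent U-statistics (Yoshihara 1976; Dehling and Wendler 2010). The orthogonalization is that of Frisch and Waugh (1933), and the notation $\prec$ is adapted from Erdős, Knowles and Yau (2013). The contribution here is to reduce the theorem to one count and one cancellation.

- **What is not covered.** As in the theorem of [G], $U_t$ and $V_t$ must be independent. If the density of $V_t$ decays to zero, the theorem applies only with a trimming weight.

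## Appendix

Two standard consequences of (C1) are used. If $\xi$ and $\xi'$ are functions of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+L}$ respectively, then (Davydov 1968)

$$|\mathrm{Cov}(\xi,\xi')|\le C\alpha(L)^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}. \tag{A.1}$$

If $\xi_t$ is a fixed function of $Z_t$ with mean zero and all moments finite, then for even $r$ and every finite set $I$ (Doukhan 1994, Section 1.4; Fazekas, Kukush and Tómács 2000)

$$E\Big|\sum_{t\in I}\xi_t\Big|^r\le C_r|I|^{r/2}. \tag{A.2}$$

Fix $D$ and a nonrandom split $S$. Write $m=T_c$, $d=|D|$ and $K=K_D$, and take $T$ large enough that $|S|\ge m$. Put $\eta_t=U_t-EU_t$ and $g=E[U_t]^\tau\beta+\phi$, so that $Y_t=g(V_t)+\eta_t^\tau\beta+e_t$.

For $v\in\mathcal X_D$ define

$$f_h(v)=EK_h(v-V_{sD}),\qquad g_h(v)=E[K_h(v-V_{sD})Y_s]/f_h(v),$$

$$\psi_0(v,Z_s)=\frac{K_h(v-V_{sD})}{f_h(v)}-1,\qquad \psi_1(v,Z_s)=\frac{K_h(v-V_{sD})}{f_h(v)}\{Y_s-g_h(v)\}.$$

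We have $f_h\ge c>0$, because $f_D$ is bounded below on one orthant of a ball of fixed radius about $v$. Also $|g_h|\le\sup|g|$. Hence both functions $\psi$ satisfy

$$E\psi(v,Z_s)=0,\qquad |\psi(v,Z_s)|\le C(1+|Z_s|)\,\tilde K(v-V_{sD}),\qquad \tilde K=1+K_h\le Ch^{-d}.$$

They are Lipschitz in $(v,h)$ with constant $m^C(1+|Z_s|)^2$.

Only times with $V_t\in\mathcal X$ enter $\langle\cdot\rangle_I$. For these, let $F_t$ and $G_t$ be the averages over $s\in S^c$ of $\psi_0(V_{tD},Z_s)$ and $\psi_1(V_{tD},Z_s)$. Let $b_t=g_h(V_{tD})-g(V_t)$. By (2.1), the error of the smoother is

$$\Delta_t=\hat g_t-g(V_t)=b_t+R_t,\qquad\text{where}\quad R_t=G_t-F_tR_t. \tag{A.3}$$

This also holds when the denominator in (2.1) is zero. With $Z'$ an independent copy of $Z_t$, put

$$\omega=m^{-1}E[w_t\psi_1(V_{tD},Z')^2],\qquad N_D(h)=E[w_tb_t^2]+\omega.$$

Three scales occur:

$$\delta=(mh^d)^{-1/2},\qquad \rho=\delta+\sup_{v\in\mathcal X}|g_h(v_D)-g(v)|,\qquad \theta=m^{-1/2}+\delta^2.$$

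Note that $m^{-1/2}=h^{d/2}\delta$. The endpoints of $H^c_{TD}$ are multiples of powers of $m$, so for some $\gamma>0$,

$$h+\delta\le Cm^{-\gamma},\qquad \theta\le Cm^{-\gamma}\rho,\qquad \rho\le C. \tag{A.4}$$

Write $X\prec y$, or $X=O_\prec(y)$, if for all $r\ge1$ and $\epsilon>0$,

$$\Big\|\sup_{h\in H^c_{TD}}|X|/y\Big\|_{L^r}=O(m^\epsilon)\quad\text{uniformly in }S.$$

Such bounds can be added and multiplied. Call a variable $a_t$ *centred* if $E[a_t|V_t]=0$.

**LEMMA A.1 (The count).** *Let $I$ be $S$ or $S^c$, and let $a_t$ be a fixed polynomial in $(U_t,e_t)$. For fixed integers $i,j,l\ge0$ put*
$$X=\langle a\,b^lG^iF^j\rangle_I,\qquad k=i+j,\qquad y=\rho^l\delta^k.$$

(a) $X\prec y$ *and* $X-EX\prec h^{d/2}y$.

(b) *If $a$ is centred or $k=0$, then $X-EX\prec m^{-1/2}y$.*

(c) *If $a$ is centred, then $E\langle aGF^j\rangle_I\prec\delta^2$. The bound improves to $1/m$ if also $I=S$ or $aY$ is centred.*

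(d) $E\langle bG\rangle_S\prec1/m$ *and* $E\langle G^2\rangle_S=\omega+O_\prec(1/m)$.

PROOF. *Rows and clusters.* The quantity $X/\rho^l$ is the average, over *rows* $(t,s_1,\dots,s_k)\in I\times(S^c)^k$, of

$$\Phi=w_ta_t(b_t/\rho)^l\prod_{u\le i}\psi_1(V_{tD},Z_{s_u})\prod_{u>i}\psi_0(V_{tD},Z_{s_u}).$$

To compute an $r$th moment, draw $r$ rows independently and uniformly. They have $M=r(k+1)$ entries. Sort the entries and cut at every gap longer than $L=\lceil m^\epsilon\rceil$, obtaining $\nu$ *clusters*.

A given partition of the $M$ positions into $\nu$ clusters has probability at most $C(L/m)^{M-\nu}$. Indeed, once one entry of each cluster is known, every other entry has only $O(L)$ possible values.

*Clusters may be treated as independent.* Let $E^\circ$ denote expectation when the clusters of observations are made independent, each keeping its own joint law. For any product of the rows' $\Phi$'s, the difference between $E$ and $E^\circ$ is smaller than every power of $1/m$.

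To see this, cut $\mathcal X_D$ into $O(m^{\Lambda d})$ cells of diameter $m^{-\Lambda}$. In the first argument of each $\psi$, replace $V_{tD}$ by a fixed point of its cell. Both expectations change by $O(m^{C-\Lambda})$, with $C$ independent of $\Lambda$. What remains is a sum of $O(m^{r\Lambda d})$ products of functions of single observations. By (A.1), applied at each gap, the expectation of each product factorizes over clusters up to $O(m^C\alpha(L)^{1/2})$. As $\Lambda$ is arbitrary, the claim follows. Such negligible errors are omitted below.

*The graph.* Take the clusters as vertices. For each of the $M-r$ entries of type $s$, draw an edge from its cluster to the cluster containing the $t$ of its row. Let $\kappa$ be the number of components, and fix a spanning forest, which has $\nu-\kappa$ edges.

The product of the $|\Phi|$'s is at most a polynomial in the $|Z|$'s times one factor $\tilde K(V_{tD}-V_{sD})$ per edge. All moments are finite, so the polynomial may be replaced by $m^\epsilon$ with negligible error. Bound each factor outside the forest by $Ch^{-d}$. Then integrate out the forest one leaf at a time, using $\sup_vE\tilde K(v-V_{sD})\le C$. The partition therefore contributes at most $Cm^{C\epsilon}$ times

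$$m^{-(M-\nu)}\,h^{-d\{(M-r)-(\nu-\kappa)\}}=\delta^{2(M-\nu)}\,h^{d(r-\kappa)}. \tag{A.5}$$

The same bound holds when each $\Phi$ is replaced by $\Phi-E^\circ\Phi$: expand the product, and note that every subset of a forest is a forest.

*Parts (a) and (b).* Let $r$ be even. The term $E^\circ\prod(\Phi-E^\circ\Phi)$ vanishes in two cases:

- some component contains only one row, by independence;
- some $s$-entry is alone in its cluster, because $E\psi(v,Z_s)=0$.

Now $2(M-\nu)$ is at least the number of entries that are not alone. So the surviving partitions have $\kappa\le r/2$ and $2(M-\nu)\ge rk$, and (A.5) is at most $(h^{d/2}\delta^k)^r$.

Under the hypothesis of (b), a lone $t$-entry also makes the term vanish. Then $2(M-\nu)\ge r(k+1)$, and (A.5) is at most $(m^{-1/2}\delta^k)^r$.

For the mean, take $r=\kappa=1$. No $s$-entry can be alone, so (A.5) gives $EX\prec y$.

This proves the moment bounds for each $h$, with uniform constants. The normalized variables are Lipschitz in $h$, with a constant whose $L^r$ norms are $O(m^C)$ for a $C$ independent of $r$. So the supremum over $h$ may be replaced by a maximum over $m^{C+1}$ grid points. This costs a factor $m^{(C+1)/r}$ in $L^r$, and $r$ can be taken arbitrarily large.

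*Parts (c) and (d).* Take $r=1$. Suppose the cluster of $t$ contains an entry $s\ne t$. Keep the corresponding factor $\tilde K(V_{tD}-V_{sD})$ and integrate this cluster last. By (C2) that factor has bounded mean, so (A.5) improves by $h^d$. Since $\nu<M$, all such rows together contribute $O_\prec(\delta^2h^d)=O_\prec(1/m)$. In the *remaining rows*, the cluster of $t$ contains only copies of $t$. When $I=S$, this means that $t$ is alone.

In (c), a lone $t$ contributes zero. Thus $\nu<M$, and (A.5) gives the bound $\delta^2$. If $I=S$, all remaining rows contribute zero. They also do so if $aY$ is centred: given $V_t$ and the other clusters, $\Phi$ is then $a_t$ times an affine function of $Y_t$.

For $\langle bG\rangle_S$, the remaining rows have a lone $s$ and contribute zero. For $\langle G^2\rangle_S$, the remaining rows that contribute are of two kinds.

- Rows with $s_1=s_2$ have probability $m^{-1}\{1+O(L/m)\}$ and $E^\circ\Phi=m\omega\prec h^{-d}\le m$.
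- Rows with $0<|s_1-s_2|\le L$ have probability $O(L/m)$. Integrating $V_{tD}$ first, the product of their two factors $\tilde K$ has mean at most $C+CE(K_h*K_h)(V_{s_1D}-V_{s_2D})\le C$.

Together these give $\omega+O_\prec(1/m)$. ∎

**LEMMA A.2 (The smoother).** *For $I=S$ or $S^c$, and every centred polynomial $a_t$ in $(U_t,e_t)$,*

$$\|\Delta\|_I\prec\rho,\qquad \|\Delta\|_S^2=N_D(h)+O_\prec(\rho\theta),\qquad \langle a\Delta\rangle_I\prec\theta.$$

*If $I=S$ or $aY$ is centred, then $\langle a\Delta\rangle_I\prec m^{-1/2}\rho$.*

PROOF. Iterating (A.3) gives

$$\Delta=b+\sum_{j=0}^{J-1}G(-F)^j+(-F)^JR.$$

Since $K\ge0$, we have $|R_t|\le C+\max_{s\in S^c}|Y_s|\prec1$. By Lemma A.1(a), $\|F^JR\|_I\prec\delta^J$.

Take $J=2$. Lemma A.1(a) gives $\|b+G\|_I\prec\rho$ and $\|\Delta-b-G\|_I\prec\delta^2$. Hence $\|\Delta\|_I\prec\rho$ and

$$\|\Delta\|_S^2=\langle b^2\rangle_S+2\langle bG\rangle_S+\langle G^2\rangle_S+O_\prec(\rho\delta^2).$$

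By parts (a) and (b), each of the three averages is within $O_\prec(m^{-1/2}\rho)$ of its mean. Part (d) then yields the expansion of $\|\Delta\|_S^2$.

Next fix $J$ so large that $\delta^J\le1/m$. By Cauchy–Schwarz, $\langle aF^JR\rangle_I\prec1/m$. By part (b), $\langle ab\rangle_I$ and each $\langle aGF^j\rangle_I$ are within $O_\prec(m^{-1/2}\rho)$ of their means. The first mean is zero, and part (c) bounds the others. ∎

Let $\eta_{tA}^\tau\beta^A$ be the $L^2$ projection of $\eta_t^\tau\beta$ on the coordinates of $\eta_{tA}$, and put

$$e_t^A=e_t+\eta_t^\tau\beta-\eta_{tA}^\tau\beta^A.$$

Both $e^A$ and $\eta_Ae^A$ are centred, and $e^A=e$ when $A\supseteq A_*$.

For $A\supsetneq A_*$, let $\zeta_t$ be the residual of $\eta_{t,A\setminus A_*}$ after $L^2$ projection on $\eta_{tA_*}$, standardized to have identity covariance. Then $\zeta$ and $\zeta Y$ are centred. Put $z_I=\langle\zeta e\rangle_I$, which does not depend on $D$ or $h$.

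**LEMMA A.3 (One split).** *On $\mathcal E_S$, for every pair $(A,D)$,*

$$\mathrm{CV}(A,D;h)=\|e^A\|_S^2+N_D(h)+O_\prec(\rho\theta). \tag{A.6}$$

*If $A\supsetneq A_*$, then on $\mathcal E_S$ also*

$$\mathrm{CV}(A,D;h)-\mathrm{CV}(A_*,D;h)=|z_{S^c}|^2-2z_{S^c}^\tau z_S+O_\prec(\rho/m). \tag{A.7}$$

PROOF. All remainders are multiplied by the indicator of $\mathcal E_S$, so the inverse Gram matrices are bounded. By (A.2), the average over $S$ or $S^c$ of a fixed mean-zero function of $Z_t$ with all moments finite is $O_\prec(m^{-1/2})$. Together with Lemma A.2, this gives

$$\hat\beta-\beta^A=\langle xx^\tau\rangle_{S^c}^{-1}\big\langle x\,(e^A-\Delta+\bar\eta_A^\tau\beta^A)\big\rangle_{S^c}\prec\theta.$$

The prediction residual is $e_t^A-\Delta_t+\ell_t$, where

$$\ell_t=\bar\eta_A^\tau\hat\beta-\eta_{tA}^\tau(\hat\beta-\beta^A)$$

is affine in $\eta_{tA}$ with coefficients $O_\prec(\theta)$. Expand its square, using

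$$\|\ell\|_S^2\prec\theta^2,\quad \langle e^A\ell\rangle_S\prec m^{-1/2}\theta,\quad \langle\Delta\ell\rangle_S\prec\rho\theta,\quad \langle e^A\Delta\rangle_S\prec m^{-1/2}\rho.$$

All four terms are $O_\prec(\rho\theta)$, so Lemma A.2 gives (A.6).

For (A.7), let $\hat e=e-\Delta+\ell$ be the residual of model $A_*$. An invertible linear change of regressors leaves predictions unchanged. So for model $A$ we may use

$$x_t=(\eta_{tA_*}-\bar\eta_{A_*},\ \zeta_t-\bar\zeta).$$

Then $\langle xx^\tau\rangle_I=\mathrm{diag}(\mathrm{Cov}(\eta_{tA_*}),\mathrm{Id})+O_\prec(m^{-1/2})$. The residual of model $A$ is $\hat e-x^\tau\pi$, with $\pi=\langle xx^\tau\rangle_{S^c}^{-1}\langle x\hat e\rangle_{S^c}$. The left side of (A.7) is therefore exactly

$$\pi^\tau\langle xx^\tau\rangle_S\,\pi-2\pi^\tau\langle x\hat e\rangle_S. \tag{A.8}$$

The first block of $\langle x\hat e\rangle_I$ is zero for $I=S^c$, by the normal equations. For $I=S$ it is $O_\prec(\rho)$.

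Since $\zeta Y$ is centred and $\zeta$ is uncorrelated with $\eta_{A_*}$, Lemma A.2 shows that the second block is, for both choices of $I$,

$$z_I-\langle\zeta\Delta\rangle_I+\langle\zeta\ell\rangle_I-\bar\zeta\langle\hat e\rangle_I=z_I+O_\prec(m^{-1/2}\rho).$$

As $z_I\prec m^{-1/2}$, the two blocks of $\pi$ are $O_\prec(1/m)$ and $z_{S^c}+O_\prec(m^{-1/2}\rho)$. Substitution in (A.8) gives (A.7). ∎

**LEMMA A.4 (Bias and variance).** *If $D\supseteq D_*$, then uniformly on $H^c_{TD}$,*

$$\rho\le\delta+Ch^2,\qquad N_D(h)=\{c_1(D)\delta^2+c_2(D)h^4\}\{1+o(1)\}.$$

PROOF. Regard $\phi$ and $g$ as functions on $\mathcal V_D$. For $v\in\mathcal X_D$ let $\Omega=\{u:v+hu\in\mathcal V_D\}$. Taylor's formula gives

$$\begin{aligned}f_h(v)\{g_h(v)-g(v)\}&=\int_\Omega K(u)\{\phi(v+hu)-\phi(v)\}f_D(v+hu)\,du\\&=hf_D(v)\sum_j\partial_j\phi(v)\int_\Omega u_jK+h^2q_h(v).\end{aligned} \tag{A.9}$$

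Here $q_h$ is uniformly bounded. By dominated convergence it tends to $f_DB_D$ at interior points of $\mathcal V_D$.

Let $r_j$ be the distance from $v_j$ to the endpoints of its interval. By symmetry,

$$\Big|\int_\Omega u_jK\Big|\le\int_{|u_j|>r_j/h}|u_j|K.$$

By (C2) and (C5), $|\partial_j\phi(v)|\le Cr_j$. So the $j$th linear term in (A.9) is at most $Ch^2\int_{|u_j|>r_j/h}u_j^2K$ in absolute value. Hence $(g_h-g)/h^2$ is bounded on $\mathcal X_D$ and tends to $B_D$ almost everywhere there. This bounds $\rho$ and gives $E[w_tb_t^2]/h^4\to c_2(D)$.

For the variance,

$$h^dE\psi_1(v,Z')^2=f_h(v)^{-2}\int_\Omega K(u)^2\big[\sigma_D^2(v+hu)+\{g(v+hu)-g_h(v)\}^2\big]f_D(v+hu)\,du.$$

The integral involving $\sigma_D^2$ tends to $\sigma_D^2f_D\int K^2$ in $L^1(dv)$, by continuity of translation. The other part tends boundedly to zero. Also $f_h^{-2}\to f_D^{-2}$ boundedly almost everywhere on $\mathcal X_D$. Integrating against $E[w_t|V_{tD}=v]f_D(v)$ gives $\omega/\delta^2\to c_1(D)$. ∎

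**PROOF OF THEOREM 2.1.** The remainders in Lemma A.3 satisfy moment bounds uniform in $S$, and $\mathcal R$ is independent of the data. So their averages over $\mathcal R$ satisfy the same bounds. By (C6), the events $\mathcal E_S$ all occur with probability tending to one. Every $o_p$ below is uniform in $h$.

*Step 1: No relevant regressor is omitted.* Put $Q_A=n^{-1}\sum_{S\in\mathcal R}\|e^A\|_S^2$. By (A.2), $Q_A\to_pE[w_t(e_t^A)^2]$. Thus (A.4) and (A.6) give

$$\mathrm{MCCV}(A,D;h)-Q_{A_*}=E(\eta_t^\tau\beta-\eta_{tA}^\tau\beta^A)^2+N_D(h)+o_p(1).$$

If $A\not\supseteq A_*$, the first term is positive because $\Sigma$ is nonsingular. If $D\not\supseteq D_*$, the second is bounded away from zero by (C4). At $(A_*,D_*,h_*)$, which is admissible for large $T$, the right side is $o_p(1)$. Hence $\hat A\supseteq A_*$ and $\hat D\supseteq D_*$ with probability tending to one.

*Step 2: The set $\hat D$ and the bandwidth.* For $A\supseteq A_*$ and $D\supseteq D_*$ we have $Q_A=Q_{A_*}$. By (A.4) and Lemma A.4, $\rho\theta\le Cm^{-\gamma}N_D(h)$. Therefore

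$$\mathrm{MCCV}(A,D;h)-Q_{A_*}=\Big\{\frac{c_1(D)}{mh^d}+c_2(D)h^4\Big\}\{1+o_p(1)\}.$$

The minimum over $h$ of the first factor is a positive multiple of $m^{-4/(4+d)}$. This is of strictly larger order when $d>d_*=|D_*|$, so $P(\hat D=D_*)\to1$.

For $D=D_*$ and $h=uh_*$, that factor divided by its minimum is

$$\frac{4u^{-d_*}+d_*u^4}{4+d_*}.$$

At $u=\hat h/h_*$ this ratio must tend to one in probability. It is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, which proves (ii).

*Step 3: No superfluous linear regressor is kept.* Fix $A\supsetneq A_*$ and take $D=D_*$, so that $\rho\le Cm^{-\gamma}$. By (A.2) and Cauchy–Schwarz, $mE|z_{S^c}^\tau z_S|\le C(m/T_v)^{1/2}\to0$. Thus (A.7) gives

$$m\{\mathrm{MCCV}(A,D_*;h)-\mathrm{MCCV}(A_*,D_*;h)\}=\frac1n\sum_{S\in\mathcal R}m|z_{S^c}|^2+o_p(1). \tag{A.10}$$

Put $\xi_t=w_t\zeta_te_t$ and $\tilde\xi=T^{-1}\sum_{t\le T}\xi_t=O_p(T^{-1/2})$. Given the data, $z_{S^c}$ is the mean of a simple random sample of size $m$ from $\xi_1,\dots,\xi_T$. So the average in (A.10) has conditional mean

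$$m|\tilde\xi|^2+\frac{T-m}{T-1}\cdot\frac1T\sum_{t\le T}|\xi_t-\tilde\xi|^2\ \to_p\ E|\xi_t|^2>0.$$

By (A.2), its conditional variance has expectation at most $n^{-1}m^2E|z_{S^c}|^4\le C/n$.

Hence (A.10) tends to a positive constant, uniformly in $h$. With probability tending to one, $A_*$ beats each of its finitely many proper supersets at every bandwidth, including $\hat h$. This proves (i). ∎

**Remark A.1 (The boundary condition for the unweighted criterion).** This remark is not needed for the theorem. Let $w\equiv1$, and keep all the assumptions except (C5).

If the boundary condition holds, integration by parts gives

$$2\int\phi f_D^2B_D=-\sum_j\mu_j\int f_D^2(\partial_j\phi)^2<0.$$

So $c_2(D)>0$ automatically, and the theorem applies.

If it fails, the familiar boundary bias appears (Rice 1984). Let $D\supseteq D_*$. In (A.9), $|\int_\Omega u_jK|\le C\min(1,h/r_j)$, so $|b_t|\le Ch$ and $Eb_t^2\le Ch^3$. Choose a patch of a face, away from the other faces, on which the normal derivative is bounded away from zero. Within a small multiple of $h$ of this patch, (A.9) gives $|b_t|\ge ch$. Hence $N_D(h)\asymp\delta^2+h^3$, and

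$$\rho\theta\le Cm^{-\gamma}\delta^2+Chm^{-1/2},\qquad hm^{-1/2}\le h^{(d-1)/2}(\delta^2+h^3).$$

Put $h_0=m^{-1/(4+d_*)}$ and $h_1=m^{-\epsilon}h_0$, with $\epsilon>0$ small. The remainder in (A.6), averaged over $\mathcal R$, is $o_p(N_D(h))$ when $d\ge2$. The same holds when $d=1$ and $h\ge h_1$, since then $hm^{-1/2}\le m^{2\epsilon-1/10}h^3$.

Now $N_{D_*}(h_1)=o(h_0^3)$. On the other hand, $N_D(h)\ge cm^{-3/(3+d)}\ge ch_0^3$ if $d>d_*$. Likewise $N_{D_*}(h)\ge ch_0^3$ if $h/h_0$ is bounded below. So $P(\hat D=D_*)\to1$ and $\hat h/h_0\to_p0$. Steps 1 and 3 apply as before. Thus (i) still holds, while (ii) fails for every $c_*>0$.

## References

[G] Gao, J. *Model Selection in Nonparametric and Semiparametric Time Series Regression.* Notes for a talk, University of Western Australia.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696.

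Dehling, H. and Wendler, M. (2010). Central limit theorem and the bootstrap for U-statistics of strongly mixing data. *J. Multivariate Anal.* 101, 126–137.

Doukhan, P. (1994). *Mixing: Properties and Examples.* Springer.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 1837–1926.

Fazekas, I., Kukush, A. G. and Tómács, T. (2000). On the Rosenthal inequality for mixing fields. *Ukrainian Math. J.* 52, no. 2.

Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica* 1, 387–401.

Gao, J. (2007). *Nonlinear Time Series: Semiparametric and Nonparametric Methods.* Chapman & Hall/CRC.

Gao, J. and Tong, H. (2002). Nonparametric and semiparametric regression model selection. MPRA Paper 11987.

Gao, J. and Tong, H. (2004). Semiparametric non-linear time series model selection. *J. Roy. Statist. Soc. B* 66, 321–336.

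Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

Härdle, W. and Vieu, P. (1992). Kernel regression smoothing of time series. *J. Time Ser. Anal.* 13, 209–232.

Rice, J. (1984). Boundary modification for kernel regression. *Comm. Statist. Theory Methods* 13, 893–900.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 486–494.

Vieu, P. (1994). Choice of regressors in nonparametric estimation. *Comput. Statist. Data Anal.* 17, 575–594.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* 35, 2450–2473.

Yao, Q. and Tong, H. (1994). On subset selection in non-parametric stochastic regression. *Statist. Sinica* 4, 51–70.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete* 35, 237–252.
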